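# On the exact convergence rate and the optimal step length of the boosted DCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosted difference-of-convex algorithm (DCA) lengthens each DCA step by a factor $1+\alpha$. For two $\mu$-strongly convex and $L$-smooth components, Abbaszadehpeivasti, de Klerk and Taylor bounded its smallest gradient norm when $\alpha\le\min\{1,2\mu/L\}$, and conjectured that their bound is tight. We prove this conjecture, and show that the best step length always lies outside their range. We give the best step length in closed form, with the exact worst-case rate for it and for all shorter steps. The resulting gain over DCA is unbounded as $\mu/L\to1$, whereas the gain known so far is less than a factor two. We also obtain exact rates for components with different curvature parameters, including a nonsmooth second component. The proofs reduce one iteration to a problem about two discs in the plane.

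## 1 Introduction

This paper concerns the problem
$$f^\star:=\inf_{x\in\mathbb R^n} f(x),\qquad f=f_1-f_2,$$
with convex $f_1,f_2$ and finite $f^\star$. We write $h\in\mathcal F_{\mu,L}$ if $h-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex, the second condition being dropped if $L=\infty$. Throughout, $f_i\in\mathcal F_{\mu_i,L_i}$ with
$$\mu_1,\mu_2\ge0,\qquad \max\{\mu_1,\mu_2\}<\min\{L_1,L_2\},\qquad L_1<\infty .$$
Thus the parameters force $f$ to be neither convex nor concave. We study the following method.

> **Algorithm 1 (Boosted DCA).** Given $x^1$, $N\ge1$ and $\alpha\ge0$, do for $k=1,\dots,N$:
> 1. Choose $g_2^k\in\partial f_2(x^k)$.
> 2. Choose $y^k\in\operatorname{argmin}_x\, f_1(x)-\langle g_2^k,x\rangle$.
> 3. Set $x^{k+1}=y^k+\alpha(y^k-x^k)$.

For $\alpha=0$ this is the DCA [10]. The extra step goes back to Fukushima and Mine [9], and was developed by Aragón Artacho, Fleming and Vuong [5, 6]. The worst case of DCA was analysed in [2, 12] by performance estimation [8, 13]. For boosted DCA with line search, An [4] shows that the complexity $O(\varepsilon^{-2})$ has the right exponent, without determining the constant.

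Let $G^k=\nabla f_1(x^k)-g_2^k$, where $g_2^{N+1}\in\partial f_2(x^{N+1})$. Thus $G^k=\nabla f(x^k)$ if $L_2<\infty$. The worst-case performance is
$$W_N(\alpha):=\sup\ \frac{\min_{1\le k\le N+1}\|G^k\|^2}{f(x^1)-f^\star},$$
where the supremum is over all dimensions, all admissible $f_1,f_2$, and all runs with $f(x^1)>f^\star$.

The closest earlier result is due to Abbaszadehpeivasti, de Klerk and Taylor [1, Theorem 1]. If $\mu_1=\mu_2=\mu$, $L_1=L_2=L$ and $\kappa=\mu/L$, then
$$W_N(\alpha)\le\frac{L}{(1+\kappa\alpha)N+\frac1{2(1-\kappa)}}\qquad\text{for }0\le\alpha\le\min\{1,2\kappa\}.\tag{1}$$
They verify equality for one instance with $N=1$ and conjecture it in general. They also ask for results with unequal or infinite curvature parameters, and whether the worst case is always convex in $\alpha$.

### Contributions of this paper

Our main result determines the best step length among all $\alpha\ge0$. We write $t=1+\alpha$ throughout.

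**Theorem 1.** *Let $\mu_1=\mu_2=\mu>0$, $L_1=L_2=L$ and $\kappa=\mu/L$. Put $\omega=\frac12\sqrt{1+3\kappa^2}$, $\nu=\sqrt{(\omega-\frac13)(\omega+1)}$ and*
$$\alpha^\star=\frac{\omega^2+\kappa}{2\nu(1-\omega)}-\frac12,\qquad \gamma^\star=\frac12+\frac{\nu}{2(1-\omega)},\qquad\alpha_c=\max\Big\{2\kappa,\frac{\kappa}{1-\kappa}\Big\}.$$
*Then $\alpha^\star>\alpha_c$, and for every $N$ the step length $\alpha^\star$ is the unique minimizer of $W_N$ on $[0,\infty)$. Moreover,*
$$W_N(\alpha)=\frac{L}{\gamma(\alpha)N+\frac1{2(1-\kappa)}}\qquad\text{for }0\le\alpha\le\alpha^\star,$$
*where $\gamma(\alpha^\star)=\gamma^\star$ and*
$$\gamma(\alpha)=\begin{cases}1+\kappa\alpha,&0\le\alpha\le\min\{1,2\kappa\},\\[1mm] t-\frac{1-\kappa}4t^2,&1\le\alpha\le\alpha_c,\\[1mm] \frac12+\frac12\max_b\Big\{\frac{\alpha}{2b}+t^2\chi(b)-\alpha^2\chi\big(\frac{tb}\alpha\big)\Big\},&\alpha_c\le\alpha\le\alpha^\star.\end{cases}$$
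*Here $\chi(x)=\frac{\kappa-x^2}{1+\kappa-2x}$, and $b$ ranges over $\kappa\le b<\frac{1+\kappa}2<\frac{tb}\alpha\le1$.*

The first case is the conjecture of [1]. The choice $\alpha^\star$ strictly improves on (1) for every $\kappa\in(0,1)$. The coefficient of $N$ in (1) stays below $2$, whereas $(1-\kappa)\gamma^\star\to4/(3\sqrt3)$ as $\kappa\to1$. Table 1 compares the two. It also lists the coefficient $4/(3\sqrt3(1-\kappa))$ of gradient descent on the $(L-\mu)$-smooth function $f$, with its best constant step [3, 11].

| $\kappa$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| best coefficient in (1) | 1.125 | 1.5 | 1.75 | 1.9 | 1.99 |
| gradient descent | 1.026 | 1.540 | 3.079 | 7.698 | 76.98 |
| $\gamma^\star$ | 1.128 | 1.590 | 3.109 | 7.720 | 77.00 |
| $\alpha^\star$ | 0.551 | 1.375 | 3.691 | 10.62 | 114.5 |

*Table 1: Coefficients of $N$ (larger is better; DCA has coefficient 1), and the optimal step length.*

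For general curvature parameters we use the notation
$$\ell_i=L_i-\mu_i,\quad \Lambda=L_1-\mu_2,\quad t_1=\alpha,\quad t_2=t,\quad B_N(C)=\Big(NC+\frac1{2\Lambda}\Big)^{-1},$$
$$m=t\mu_2-\alpha L_1,\quad \bar m=tL_2-\alpha\mu_1,\quad A=t^2\mu_2-\alpha^2L_1,\quad \alpha_0=\frac{\mu_2}\Lambda,\quad\bar\alpha=\frac{L_1+\mu_2}{\Lambda}.$$
Note that
$$m=L_1-t\Lambda,\qquad \bar m=m+\alpha\ell_1+t\ell_2,\qquad A=t\mu_2+\alpha m,\qquad L_1+A=t(2L_1-t\Lambda).$$
In particular, $m\ge0$ if and only if $\alpha\le\alpha_0$, and $|m|<L_1$ if and only if $\alpha<\bar\alpha$. If $L_2<\infty$ and $m<\rho\le\bar m$, we define $r\in(0,t]$, $\bar r$ and $F_\rho$ by
$$\bar r=\min\{r,\alpha\},\qquad m+\ell_1\bar r+\ell_2r=\rho,\qquad F_\rho=A+\ell_1\bar r^2+\ell_2r^2.\tag{2}$$

**Theorem 2.** *Let $L_2<\infty$ and $0\le\alpha\le\alpha_0$. Put $\rho=\min\{L_1,\bar m\}$ and $\sigma=(\rho-\mu_1)/\ell_1$. Then*
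$$W_N(\alpha)=B_N\Big(\frac{\mu_1+\ell_1\sigma^2+F_\rho}{2\rho^2}\Big).$$
*If $\mu_1,\mu_2>0$, then $W_N$ is strictly decreasing on $[0,\alpha_0]$.*

At $\alpha=0$ the upper bound is that of [2, Theorem 3.1].

**Example 1.** Let $\mu_1=0$, $\mu_2=1$, $L_1=L_2=2$ and $\alpha\le\frac12$. Then $\rho=2$, $r=1-\alpha$, and Theorem 2 gives
$$W_N(\alpha)=\frac{4}{(2+\alpha^2)N+2}.$$
This function is strictly concave near $0$, so the convexity question of [1] has a negative answer.

Longer steps are governed by a problem in the plane. Suppose that $L_1\le L_2<\infty$. Let $e=(1,0)$, and let $D_i=\{v\in\mathbb R^2:\|v\|^2\le t_i\langle v,e\rangle\}$ be the disc with diameter $[0,t_ie]$. For $0\le\alpha<\bar\alpha$ define
$$F(\alpha)=A+\min\big\{\ell_1\|v_1\|^2+\ell_2\|v_2\|^2:\ v_i\in D_i,\ \|me+\ell_1v_1+\ell_2v_2\|\ge L_1\big\}\tag{3}$$
and $P(\alpha)=(L_1+F(\alpha))/(2L_1^2)>0$. For $\alpha\ge\bar\alpha$ put $P(\alpha)=0$.

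**Theorem 3.** *Let $L_1\le L_2<\infty$.*

1. *For all $\alpha\ge0$ and all $N$, one has $W_N(\alpha)\ge B_N(P(\alpha))$.*
2. *Suppose also that $\mu_1\le\mu_2$ and $\mu_2>0$. Then equality holds whenever $P(\alpha)=\max_{[0,\alpha]}P$. The function $P$ attains its maximum on $[0,\infty)$, and*
$$\min_{\alpha\ge0}W_N(\alpha)=B_N(\max P)<W_N(0).$$

For nonsmooth $f_2$ we can classify all step lengths.

**Theorem 4.** *Let $L_2=\infty$.*

1. *If $A\ge0$, then $W_N(\alpha)=B_N\big((L_1+A)/(2L_1^2)\big)$.*
2. *If $-\mu_1<A<0$, then $W_N(\alpha)\le B_N(C)$ and $\lim_N NW_N(\alpha)=1/C$, where $C=\frac{\mu_1+A}{2(\mu_1L_1+\ell_1A)}$.*
3. *In all other cases, $\inf_NW_N(\alpha)>0$.*

*The step length $\alpha_0$ is optimal, with $W_N(\alpha_0)=2\Lambda/(N+1)$.*

### Outline of this paper

Section 2 reduces one iteration to problem (3) and solves that problem. Section 3 constructs the worst-case functions. Theorems 2–4 are proved in Section 4, and Theorem 1 in Section 5. Section 6 discusses the scope of the results and what remains open.

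## 2 Performance estimation

We use two known inequalities. If $h\in\mathcal F_{0,\ell}$ with $0<\ell<\infty$, then [13, Theorem 4] gives
$$h(u)-h(u')-\langle\nabla h(u'),u-u'\rangle\ge\tfrac1{2\ell}\|\nabla h(u)-\nabla h(u')\|^2\qquad\text{for all }u,u'.\tag{4}$$
By [2, Lemma 2.1], we have $f(x^k)-f^\star\ge\|G^k\|^2/(2\Lambda)$. Taking $k=N+1$ and telescoping shows that, for $C\ge0$,
$$f(x^k)-f(x^{k+1})\ge C\min\{\|G^k\|^2,\|G^{k+1}\|^2\}\ \text{ in every iteration}\quad\Longrightarrow\quad W_N(\alpha)\le B_N(C).\tag{5}$$
We also use Jensen's inequality in the form $\|\sum_j\lambda_jq_j\|^2\le(\sum_j\lambda_j)\sum_j\lambda_j\|q_j\|^2$, for weights $\lambda_j\ge0$.

**Lemma 1.** *Consider one iteration $x\to y\to x^+$, with residuals $G$ at $x$ and $G^+$ at $x^+$, and put $e=x-y$. Then $\|G\|\le L_1\|e\|$. If $L_2<\infty$, there are vectors $v_1,v_2$ with*
$$\|v_i\|^2\le t_i\langle v_i,e\rangle,\qquad G^+=me+\ell_1v_1+\ell_2v_2,\tag{6}$$
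*such that, for every $\sigma\in(0,1]$ and $\rho=\mu_1+\sigma\ell_1$,*
$$2\big(f(x)-f(x^+)\big)\ge\frac\sigma\rho\|G\|^2+\big(\mu_1(1-\sigma)+A\big)\|e\|^2+\sum_i\ell_i\|v_i\|^2.\tag{7}$$
*If $L_2=\infty$, then (7) holds with the last sum omitted.*

*Proof.* After subtracting the same linear function from $f_1$ and $f_2$, we may assume that the chosen subgradient of $f_2$ at $x$ is zero. Then $\nabla f_1(y)=0$ and $G=\nabla f_1(x)-\nabla f_1(y)$, so $\|G\|\le L_1\|e\|$. Define $u,v_1,v_2$ by
$$\ell_1u=G-\mu_1e,\qquad \ell_1v_1=\nabla f_1(x^+)+\alpha L_1e,\qquad \ell_2v_2=-\nabla f_2(x^+)-t\mu_2e.$$
This gives the formula for $G^+$. Applying (4) to $f_1-\frac{\mu_1}2\|\cdot\|^2$, to $\frac{L_1}2\|\cdot\|^2-f_1$ and to $f_2-\frac{\mu_2}2\|\cdot\|^2$ yields
$$\begin{aligned}2(f_1(x)-f_1(y))&\ge\mu_1\|e\|^2+\ell_1\|u\|^2,\\ 2(f_1(y)-f_1(x^+))&\ge-\alpha^2L_1\|e\|^2+\ell_1\|v_1\|^2,\\ 2(f_2(x^+)-f_2(x))&\ge t^2\mu_2\|e\|^2+\ell_2\|v_2\|^2.\end{aligned}\tag{8}$$
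Adding to each of the last two instances of (4) the instance with the points exchanged gives the inequalities in (6).

Jensen's inequality with weights $\mu_1$ and $\sigma\ell_1$ gives $\frac\sigma\rho\|G\|^2\le\sigma\mu_1\|e\|^2+\ell_1\|u\|^2$. Summing (8) now proves (7). If $L_2=\infty$, the last line of (8) holds without its final term, by strong convexity. ∎

### Multipliers for the planar problem

In the rest of this section, $L_1\le L_2<\infty$ and $0<\alpha<\bar\alpha$. Hence $\bar m>L_1>|m|$. Put
$$c_i=L_i+\mu_i,\qquad \chi_i(x)=\frac{\mu_iL_i-x^2}{c_i-2x}.$$
We give the $i$-th inequality in (6) the multiplier $\ell_i(1-s_i)/s_i$, where $s_i\in(0,1]$, and define
$$a=\tfrac12(c_1+\ell_1s_1),\qquad b=\tfrac12(c_2-\ell_2s_2),\qquad\Sigma=\sum_i\ell_is_i=2(a-b)+c_2-c_1,$$
$$M=m+\tfrac12\sum_i\ell_it_i(1-s_i)=tb-\alpha a,\qquad R=A-\sum_i\ell_it_i^2\frac{(1-s_i)^2}{4s_i}=t^2\chi_2(b)-\alpha^2\chi_1(a).$$

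**Lemma 2.** *Suppose that $M\ge0$, $r>0$ and $M+\Sigma r=L_1$. Put $E=R-rM$. Then (6) implies, in any dimension,*
$$A\|e\|^2+\sum_i\ell_i\|v_i\|^2\ge E\|e\|^2+\frac r{L_1}\|G^+\|^2.\tag{9}$$
*In particular, $F(\alpha)\ge E+rL_1$.*

*Proof.* Write $v_i=s_iq_i+(1-s_i)\frac{t_i}2e$. Then
$$\|v_i\|^2\ge\|v_i\|^2+\frac{1-s_i}{s_i}\big(\|v_i\|^2-t_i\langle v_i,e\rangle\big)=s_i\|q_i\|^2-t_i^2\frac{(1-s_i)^2}{4s_i}\|e\|^2 .$$
The left side of (9) is therefore at least $R\|e\|^2+\sum_i\ell_is_i\|q_i\|^2$. Since $G^+=Me+\sum_i\ell_is_iq_i$, Jensen's inequality with weights $M$, $r\ell_1s_1$, $r\ell_2s_2$ gives
$$\frac r{L_1}\|G^+\|^2\le rM\|e\|^2+\sum_i\ell_is_i\|q_i\|^2 .\qquad∎$$

Consider in particular the set
$$\Omega=\{(a,b):\ c_1/2<a\le L_1,\ \ \mu_2\le b<c_2/2,\ \ 0<b<a\}.$$
A pair in $\Omega$ has $M=0$ for the step length $\alpha=b/(a-b)$. If this step length is below $\bar\alpha$, Lemma 2 gives
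$$F\Big(\frac b{a-b}\Big)\ge\Phi(a,b):=\frac{L_1^2}{\Sigma}+\frac{a^2\chi_2(b)-b^2\chi_1(a)}{(a-b)^2}.\tag{10}$$

The optimal multipliers come from projecting a single point $z\in\mathbb R^2$ onto both discs. Its projections are
$$v_i=s_iz+(1-s_i)\tfrac{t_i}2e,\qquad s_i=1/\max\{1,\|2z/t_i-e\|\}.\tag{11}$$
With $r=\|z\|$ and $z_1=\langle z,e\rangle$, we have
$$s_i\ge\frac{t_i}{2r+t_i},\qquad\text{and}\qquad r^2-t_iz_1=\frac{t_i^2}4(s_i^{-2}-1)\ \text{ if }s_i<1.\tag{12}$$

**Lemma 3.** *There is a point $z=re'$, with $r>0$ and a unit vector $e'\ne-e$, for which the quantities (11) satisfy*
$$me+\ell_1v_1+\ell_2v_2=L_1e',\tag{13}$$
*and either $M=0$, or $M>0$ and $e'=e$. For any such point, Lemma 2 applies, $(v_1,v_2)$ solves (3), and $F(\alpha)=E+rL_1$. If $e'=e$, then $r$ is given by (2) with $\rho=L_1$, and $F(\alpha)=F_{L_1}$. If $M=0$, then $F(\alpha)=\Phi(a,b)$.*

*Proof.* For $e'=(\cos\phi,\sin\phi)$ with $0\le\phi<\pi$, and $z=re'$, the left side of (13) equals $Me+\Sigma re'$. Let $\psi(r,\phi)$ be its inner product with $e'$. The function $\psi$ is continuous, and $\psi(0,\phi)=m\cos\phi<L_1$.

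Projections satisfy $\langle\Pi z-\Pi z',z-z'\rangle\ge\|\Pi z-\Pi z'\|^2$. So $\psi$ is nondecreasing in $r$, and it takes a value twice only if two points $re'$ have the same projection onto $D_2$. Such points lie on a ray from the centre of $D_2$, outside its interior. This forces $\phi=0$ and $r\ge t$, where $\psi=\bar m>L_1$.

As $r\to\infty$, we have $v_i\to\frac{t_i}2(e+e')$, and so
$$\psi(r,\phi)\to\tfrac12(\bar m+m)\cos\phi+\tfrac12(\bar m-m).$$
This limit decreases in $\phi$ from $\bar m$ to $-m$, so it equals $L_1$ at some $\phi_1\in(0,\pi)$. For $\phi<\phi_1$, the equation $\psi=L_1$ thus has a unique root $r(\phi)>0$, which depends continuously on $\phi$. Since $\psi(r,\phi_1)<L_1$ for all $r$, we have $r(\phi)\to\infty$ as $\phi\uparrow\phi_1$. Then $s_i\to0$ and $M\to\frac12(\bar m+m)>0$.

If $M\ge0$ at $\phi=0$, take $\phi=0$. Otherwise the intermediate value theorem gives an angle with $M=0$. In both cases (13) holds and $M+\Sigma r=L_1$.

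For the vectors (11), every inequality in the proof of Lemma 2 is an equality. Indeed, $v_i$ is on the boundary of $D_i$ whenever $s_i<1$, we have $q_1=q_2=re'$, and $e=e'$ whenever $M>0$. The remaining statements follow. ∎

**Lemma 4.** *If $\mu_2>0$, then $P$ is continuous on $[0,\infty)$, and $F=F_{L_1}$ on $[0,\alpha_0]$.*

*Proof.* For $0<\alpha\le\alpha_0$ we have $M\ge m\ge0$, so we may take $\phi=0$ above, and $F=F_{L_1}$. At $\alpha=0$ this equality is immediate from (3). This gives continuity at $0$.

On $(0,\bar\alpha)$, write $v_i=t_iw_i$, so that $w_1,w_2$ range over a fixed disc. Compactness shows that $F$ is lower semicontinuous. The projections of $(1+\epsilon)z$ satisfy the norm constraint in (3) strictly, and tend to a minimizer as $\epsilon\downarrow0$. Hence $F$ is also upper semicontinuous.

Finally, choose $w$ with $\|w\|^2=\langle w,e\rangle=(L_1^2-m^2)/(\bar m^2-m^2)$. Then $v_i=t_iw$ is feasible in (3). As $\alpha\uparrow\bar\alpha$, both $w$ and $L_1+A$ tend to zero, so $P(\alpha)\to0$. ∎

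## 3 Worst-case functions

For $\alpha\ge\bar\alpha$, take $f_1(x)=\frac{L_1}2x^2$ and $f_2(x)=\frac{\mu_2}2x^2$. Then $x^{k+1}=(m/L_1)x^k$ with $|m|\ge L_1$, so
$$W_N(\alpha)\ge2\Lambda=B_N(0)\qquad\text{for }\alpha\ge\bar\alpha.\tag{14}$$
In the two constructions below, the algorithm starts at $p_N$ and visits $p_{N-1},\dots,p_0$.

### A univariate construction

The next lemma extends the piecewise quadratic candidate in the appendix of [1]. In the range of (1) the two agree between the minimizer and the starting point, up to normalization.

**Lemma 5.** *Let $\sigma\in[0,1]$ and $\rho=\mu_1+\sigma\ell_1>\max\{0,m\}$. If $L_2<\infty$, assume that $\rho\le\bar m$ and use (2). If $L_2=\infty$, put $r=\bar r=0$ and $F_\rho=A$. If $\delta:=\frac12(\mu_1+\ell_1\sigma^2+F_\rho)\ge0$, then*
$$W_N(\alpha)\ge\frac{\rho^2}{N\delta+\max\{\rho,-m\}^2/(2\Lambda)}.$$

*Proof.* Put $p_j=\rho/\Lambda+jt$ and $f_i(0)=f_i'(0)=0$. We set $f_1''=L_1$ and $f_2''=\mu_2$ on $\mathbb R$, with the following exceptions for $j=1,\dots,N$:
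$$f_1''=\mu_1\ \text{ on }\ p_{j-1}+\big([0,\bar r]\cup[\alpha,t-\sigma]\big),\qquad f_2''=L_2\ \text{ on }\ p_{j-1}+[0,r].$$
If $L_2=\infty$, then $f_2'$ instead jumps by $\rho-m$ at $p_{j-1}$, and the algorithm uses left derivatives. In both cases $f_i\in\mathcal F_{\mu_i,L_i}$.

From $p_{j-1}$ to $p_j$, the derivative $f_1'$ increases by $\alpha L_1-\ell_1\bar r+\rho$. By (2), or by the choice of the jump, $f_2'$ increases by the same amount. Hence the residual is $\rho$ at every $p_j$. Also $f_1'(p_j-1)=f_1'(p_j)-\rho=f_2'(p_j)$. So $y=p_j-1$ solves the subproblem at $p_j$, and the next iterate is $p_{j-1}$.

Integration shows that (8) holds with equality, with $e=1$, $u=\sigma$, $v_1=\bar r$ and $v_2=r$ (the term in $v_2$ is absent if $L_2=\infty$). Therefore $f(p_j)=\rho^2/(2\Lambda)+j\delta$.

It remains to bound $f$ from below. We have $f(x)=\frac\Lambda2x^2$ for $x\le p_0$, and $f$ increases beyond $p_N$. For $0<\xi<t$, the identity $f_1'(p_j-1)=f_2'(p_j)$ and the curvature bounds give $f'(p_{j-1}+\xi)\ge\min\{0,m+\Lambda\xi\}$. Thus
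$$f^\star\ge\min\Big\{0,\ \frac{\rho^2-\min\{0,m\}^2}{2\Lambda}\Big\},$$
and the bound follows. ∎

### A bivariate construction

Here the iterates alternate between two directions, as in the planar examples for gradient descent of Rotaru, Glineur and Patrinos [11]. We need two components that fit together and whose difference is bounded below. We build them from smooth interpolants as in [13], and bound them by a vertex argument in the spirit of Drori and Shamir [7].

*Proof of Theorem 3, statement 1.* The case $\alpha\ge\bar\alpha$ is (14), and the case $\alpha=0$ is Lemma 5 with $\sigma=1$. Let $0<\alpha<\bar\alpha$, and take $z=re'$ from Lemma 3.

**Part 1 of the proof: the functions.** Let $e_j=e$ for odd $j$ and $e_j=e'$ for even $j$. Put
$$p_0=\frac{L_1}\Lambda e_0,\qquad p_j=p_{j-1}+te_j .$$
Fix $i\in\{1,2\}$, which we suppress where possible. By (11), $v_i=\beta e+\beta'e'$ with $\beta=(1-s_i)t_i/2\ge0$ and $\beta'=s_ir>0$. By (12), $\beta\le\beta'$. Define
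$$w_j=\beta e_j+\beta'e_{j-1},\qquad \xi_k=w_1+\dots+w_k,\qquad\xi_0=0 .$$
The pair $(e_j,e_{j-1})$ is an isometric image of $(e,e')$. Hence $\|w_j\|^2=\|v_i\|^2\le t_i\langle w_j,e_j\rangle$, and (13) gives
$$\ell_1w_j^{(1)}+\ell_2w^{(2)}_j=L_1e_{j-1}-me_j.\tag{15}$$
Moreover, $\langle w_j,e_{j-1}-e_j\rangle=(\beta'-\beta)(1-\langle e,e'\rangle)\ge0$. Each $e_l$ equals $e_j$ or $e_{j-1}$, and $\langle w_j,w_l\rangle\le\|v_i\|^2$. So for all $j,l$ and all $\tau\ge t_i$,
$$0\le\langle w_j,e_l\rangle\le\langle w_j,e_{j-1}\rangle,\qquad\langle w_j,\tau e_l-w_l\rangle\ge0.\tag{16}$$

Now let
$$h_i(x)=\max_{1\ge\lambda_1\ge\dots\ge\lambda_N\ge0}\ \sum_{j=1}^N\lambda_j\langle w_j,x-p_{j-1}+\xi_{j-1}\rangle-\frac12\Big\|\sum_{j=1}^N\lambda_jw_j\Big\|^2.\tag{17}$$
This function is convex. So is $\frac12\|x\|^2-h_i(x)$, being the minimum over $\lambda$ of $\frac12\|x-\sum_j\lambda_jw_j\|^2$ plus a linear function of $\lambda$. Thus $h_i\in\mathcal F_{0,1}$, and $\nabla h_i(x)=\sum_j\lambda_jw_j$ for any maximizer $\lambda$. We set
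$$f_1=\tfrac{L_1}2\|\cdot\|^2-\ell_1h_1\in\mathcal F_{\mu_1,L_1},\qquad f_2=\tfrac{\mu_2}2\|\cdot\|^2+\ell_2h_2\in\mathcal F_{\mu_2,L_2}.$$

**Part 2 of the proof: the iterates.** The simplex in (17) has vertices $\lambda^0,\dots,\lambda^N$, where $\lambda^k$ consists of $k$ ones followed by zeros. Let $x=p_{k-1}+\tau e_k$ with $1\le k\le N$ and $t_i\le\tau\le t$. At $\lambda^k$, the $j$-th partial derivative of the concave objective in (17) equals
$$\Big\langle w_j,\ \tau e_k-w_k+\sum_{l=j}^{k-1}(te_l-w_l)\Big\rangle\ge0\qquad\text{if }j\le k,$$
$$-\Big\langle w_j,\ (t-\tau)e_k+\sum_{l=k+1}^{j-1}(te_l-w_l)\Big\rangle\le0\qquad\text{if }j>k.$$
The signs follow from (16). Hence $\lambda^k$ is a maximizer and $\nabla h_i(x)=\xi_k$. In the same way, $\lambda^0$ is a maximizer at $p_0$. Evaluating (17) gives
$$h_i(p_0)=0,\qquad h_i(p_k)-h_i(p_{k-1})=t\langle\xi_k,e_k\rangle-\tfrac12\|v_i\|^2 .$$

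We have $\nabla f(p_0)=L_1e_0$. By (15) and $t\Lambda=L_1-m$, we also have $\nabla f(p_k)-\nabla f(p_{k-1})=L_1(e_k-e_{k-1})$. Thus $\nabla f(p_k)=L_1e_k$ for all $k$.

The gradient of $h_1$ is the same at $p_k$ and at $p_k-e_k=p_{k-1}+t_1e_k$. Therefore
$$\nabla f_1(p_k-e_k)=\nabla f_1(p_k)-L_1e_k=\nabla f_2(p_k).$$
So $p_k-e_k$ solves the subproblem at $p_k$, and the next iterate is $p_{k-1}$. Finally,
$$f(p_k)-f(p_{k-1})=t\langle\nabla f(p_k),e_k\rangle-\tfrac12\Lambda t^2+\tfrac12\sum_i\ell_i\|v_i\|^2=\tfrac12\big(L_1+F(\alpha)\big).$$
Hence all gradient norms along the run equal $L_1$, and $f(p_N)=L_1^2/B_N(P(\alpha))$. It remains to show that $f\ge0$.

**Part 3 of the proof: the lower bound on $f$.** Put $\theta=\theta_i=(\beta+\beta')/t>0$, so that $w_1+w_2=t\theta(e+e')\neq0$. Summing the second inequality of (16) over $j,l\in\{1,2\}$, with $\tau=t$, gives $\theta\le1$. Summing (15) over $j\in\{1,2\}$ gives $\ell_1\theta_1+\ell_2\theta_2=\Lambda$. It therefore suffices to prove $h_i\le\frac{\theta_i}2\|\cdot\|^2$.

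Exchanging the two maximizations yields
$$\sup_x\Big(h_i(x)-\frac\theta2\|x\|^2\Big)=\max_\lambda\ \frac{1-\theta}{2\theta}\Big\|\sum_j\lambda_jw_j\Big\|^2-\sum_j\lambda_j\langle w_j,p_{j-1}-\xi_{j-1}\rangle .$$
The objective on the right is convex in $\lambda$, so its maximum is attained at a vertex $\lambda^k$. Its value there is
$$-\frac k2\|v_i\|^2-\frac1\theta\sum_{j\le k}\big\langle w_j,\ \theta p_{j-1}-\xi_{j-1}-\tfrac12w_j\big\rangle .\tag{18}$$
Since $\theta te_l-w_l=\beta'(e_l-e_{l-1})$, telescoping gives
$$\theta p_{j-1}-\xi_{j-1}-\tfrac12w_j=\Big(\frac{\theta L_1}\Lambda-\beta'\Big)e_0+\frac{\beta'}2e_{j-1}-\frac\beta2e_j .$$
From $t\Lambda<2L_1$ we get $\theta L_1/\Lambda\ge(\beta+\beta')/2$. By (16), each inner product in (18) is then at least
$$\frac{\beta'-\beta}2\langle w_j,e_{j-1}-e_0\rangle+\frac\beta2\langle w_j,e_{j-1}-e_j\rangle\ge0 .$$
So (18) is nonpositive, and $f\ge0$. ∎

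## 4 Exact sublinear rates of boosted DCA

We first record two consequences of (2), both obtained by substitution. The derivative is taken with $\rho$ fixed:
$$F_\rho-r\rho=A-rm-\ell_1\bar r(r-\bar r)=\begin{cases}t\mu_2+m(\alpha-r),&r\le\alpha,\\ t\mu_2(t-r)+\alpha\mu_1(r-\alpha),&r\ge\alpha,\end{cases}\tag{19}$$
$$\frac12\frac{dF_\rho}{d\alpha}=\begin{cases}m+\Lambda r,&r\le\alpha,\\ \mu_2(t-r)+\mu_1(r-\alpha),&r\ge\alpha.\end{cases}\tag{20}$$

*Proof of Theorem 2.* Here $m\ge0$ and $A\ge0$, so the lower bound is Lemma 5.

For the upper bound, apply Jensen's inequality to $G^+$ in (6), with weights $m$, $\ell_1\bar r$, $\ell_2r$. If $\alpha=0$, then $v_1=0$ and the middle weight is omitted. Since either $\bar r=r$ or $\|v_1\|\le\bar r\|e\|$, we obtain
$$\frac r\rho\|G^+\|^2\le\big(rm+\ell_1\bar r(r-\bar r)\big)\|e\|^2+\sum_i\ell_i\|v_i\|^2 .$$
Together with (7) and (19), this gives
$$2\big(f(x)-f(x^+)\big)\ge\frac\sigma\rho\|G\|^2+\frac r\rho\|G^+\|^2+\big(\mu_1(1-\sigma)+F_\rho-r\rho\big)\|e\|^2 .$$
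The last coefficient is nonnegative by (19). We have $\|G\|\le L_1\|e\|$, and $\|G^+\|\le\bar m\|e\|$ by (6). Hence $\rho\|e\|\ge\min\{\|G\|,\|G^+\|\}$. Since $\sigma\rho+\mu_1(1-\sigma)=\mu_1+\ell_1\sigma^2$, implication (5) applies with $C=(\mu_1+\ell_1\sigma^2+F_\rho)/(2\rho^2)$.

Now let $\mu_1,\mu_2>0$. Where $\rho=L_1$, the constant $C$ increases strictly by (20). Where $\rho=\bar m$, we have $r=t$, and with $\zeta=L_2-\mu_1$,
$$C=\frac{2t\mu_1+t^2\zeta(1+\zeta/\ell_1)}{2(\mu_1+t\zeta)^2},\qquad\frac{dC}{d\alpha}=\frac{\mu_1(\mu_1+t\zeta^2/\ell_1)}{(\mu_1+t\zeta)^3}>0.\qquad∎$$

For longer steps we use the following criterion, which needs no relation between $\mu_1$ and $\mu_2$.

**Lemma 6.** *If $E\ge0$ for a point $z$ as in Lemma 3, then $W_N(\alpha)=B_N(P(\alpha))$ for all $N$. One has $E\ge0$ whenever $z\in D_2$.*

*Proof.* Combine (7) for $\sigma=1$ with (9) and $\|e\|\ge\|G\|/L_1$. This gives
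$$2\big(f(x)-f(x^+)\big)\ge\frac{L_1+E}{L_1^2}\|G\|^2+\frac r{L_1}\|G^+\|^2 .$$
The two coefficients add up to $2P(\alpha)$. The first claim follows from (5) and statement 1 of Theorem 3.

Let $z\in D_2$. If $e'=e$, then $E$ is the quantity (19) with $\rho=L_1$. It is nonnegative, because $m=M\ge0$ when $r\le\alpha$.

Otherwise $M=0$ and $b=\mu_2$, so $t\mu_2=\alpha a$. From the identity
$$\chi_1(a)=a+\ell_1\frac{1-s_1^2}{4s_1}\tag{21}$$
we get $E=\alpha a-\ell_1\alpha^2(1-s_1^2)/(4s_1)$. This is positive if $s_1=1$. If $s_1<1$, we use (12), then $r^2\le tz_1$, and then $s_1(2z_1-\alpha)\le\alpha$:
$$E=\alpha a-\ell_1s_1(r^2-\alpha z_1)\ge\alpha a-\ell_1s_1z_1\ge\alpha a-\tfrac12\alpha\ell_1(1+s_1)=\alpha\mu_1\ge0.\qquad∎$$

*Proof of Theorem 3, statement 2.* Let $P(\alpha)=\max_{[0,\alpha]}P$, so that $\alpha<\bar\alpha$. The case $\alpha=0$ is covered by Theorem 2. For $\alpha>0$, take $z$ from Lemma 3. By Lemma 6, it suffices to prove $E\ge0$ when $z\notin D_2$.

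In that case $e'\ne e$, so $M=0$ and $E=R$. Since $D_1\subset D_2$, both $s_i$ are below $1$, and $(a,b)$ is interior to $\Omega$. We show that if $E$ were negative, a slightly shorter step would have a larger value of $P$.

**Part 1 of the proof: varying the step length.** Along the path $(a+\epsilon,b+\epsilon)$, the number $\Sigma$ is constant, and the step length has derivative $1/(a-b)=t/a$. One has $\chi_1'(a)=\frac12(1-s_1^{-2})$ and $\chi_2'(b)=\frac12(1-s_2^{-2})$. By (12), it follows that $t^2\chi_2'(b)-\alpha^2\chi_1'(a)=2z_1$. Hence
$$\frac a2\,\frac{d}{d\epsilon}\Phi(a+\epsilon,b+\epsilon)\Big|_{\epsilon=0}=t^2\chi_2(b)-t\alpha\chi_1(a)+az_1=E+\big(az_1-\alpha\chi_1(a)\big).\tag{22}$$
For small $\epsilon<0$, inequality (10) and the assumption on $\alpha$ give $\Phi(a+\epsilon,b+\epsilon)\le F(\alpha)=\Phi(a,b)$. So (22) is nonnegative. It remains to show that $az_1\le\alpha\chi_1(a)$.

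**Part 2 of the proof: the sign of the last term.** Let $\vartheta$ be the angle between $z-\frac\alpha2e$ and $e$, so that $\cos\vartheta=s_1(2z_1/\alpha-1)$. By (21) and $2a=c_1+\ell_1s_1$,
$$\frac{4s_1}\alpha\big(az_1-\alpha\chi_1(a)\big)=2a\cos\vartheta-\ell_1-c_1s_1.\tag{23}$$
Since $c_1\le c_2$, we have $\Sigma\ge2(a-b)$, and so
$$r=\frac{L_1}\Sigma\le\frac{tL_1}{2a}=\frac{\alpha L_1}{2b}.$$
The angle $\vartheta$ is at least the angle between $z$ and $e$, and $z\notin D_2$ means $tz_1<r^2$. Therefore
$$\cos\vartheta\le \frac{z_1}r<\frac rt\le \frac{L_1}{2a}.$$
Next, (12) and $b\ge\mu_2\ge\mu_1$ give $s_1\ge b/(L_1+b)\ge\mu_1/c_1$. Thus (23) is less than $L_1-\ell_1-\mu_1=0$, as required.

**Part 3 of the proof: the optimal step.** By Lemma 4, $P$ attains its maximum. At a maximizer we have $W_N=B_N(\max P)$, and by statement 1 no step length does better. By (20), $P$ increases strictly on $[0,\alpha_0]$, since $\mu_2>0$ and $r<t$ for $\alpha>0$. So $\max P>P(0)$. ∎

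*Proof of Theorem 4.* For the upper bounds, use (5) and (7). In case 1, take $\sigma=1$ and use $\|e\|\ge\|G\|/L_1$. In case 2, take $\sigma=1+A/\mu_1$. The term in $\|e\|^2$ then vanishes, and $\sigma/(2\rho)=C$.

For every $\alpha<\bar\alpha$, Lemma 5 with $\sigma=1$ gives $W_N(\alpha)\ge B_N((L_1+A)/(2L_1^2))$. This completes case 1. Together with (14), it also proves that $\alpha_0$ is optimal: the quantity $L_1+A=t(2L_1-t\Lambda)$ attains its maximum $L_1^2/\Lambda$ at $\alpha_0$, where $A\ge0$.

In the other two cases $A<0$, and hence $m<0$. In case 2, Lemma 5 with $\sigma=1+A/\mu_1$ has $\delta=C\rho^2$, which gives the limit. In case 3, we may assume $\alpha<\bar\alpha$ by (14). Then $\sigma=\sqrt{-(\mu_1+A)/\ell_1}$ lies in $[0,1)$ and gives $\rho>0$ and $\delta=0$. The bound of Lemma 5 is therefore positive and independent of $N$. ∎

## 5 The optimal boosted step length

*Proof of Theorem 1.* By scaling we may take $L=1$ and $\mu=\kappa$. Put $\ell=1-\kappa$. We show that $P$ is given by the formulas for $\gamma$, and that $\alpha^\star$ is its only local maximizer in $(0,\bar\alpha)$.

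**Part 1 of the proof: the three formulas.** Consider the point with $\phi=0$ in the proof of Lemma 3.

- If $\alpha\le1$, then $r=1$, $s_1=\frac\alpha{2-\alpha}$ and $s_2=1$. This gives $M=\frac{2\kappa-\alpha}{2-\alpha}$ and $\frac12(1+F_{L_1})=1+\kappa\alpha$.
- If $\alpha\ge1$, then $r=t/2$ and $s_1=s_2=1$. This gives $M=1-\ell t$ and $\frac12(1+F_{L_1})=t-\ell t^2/4$.

Thus $M$ has the sign of $\alpha_c-\alpha$. On $[0,\alpha_c]$ we obtain the first two formulas, and $P$ is strictly increasing there. On $[\alpha_c,\bar\alpha)$ the point of Lemma 3 has $M=0$. By (10), $F(\alpha)$ is then the maximum of $\Phi(tb/\alpha,b)$ over the admissible $b$, which is the third formula.

Now let $\alpha\in(0,\bar\alpha)$ be a local maximizer of $P$. Then $\alpha\ge\alpha_c$. By (10), the pair $(a,b)$ from Lemma 3 is a local maximizer of $\Phi$ on $\Omega$, and $\Omega$ corresponds to $(s_1,s_2)\in(0,1]^2$.

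**Part 2 of the proof: the boundary is excluded.** Suppose that $z\in D_2$, that is, $s_2=1$. On this edge of $\Omega$ put $\eta=2\kappa-\ell\alpha=\ell\alpha s_1\in(0,\kappa]$. Then $\Sigma=2\kappa/\alpha$ and
$$\Phi=\frac\alpha{2\kappa}+\kappa+2\kappa\alpha-\frac{\kappa^2\alpha}\eta,\qquad\frac{d\Phi}{d\alpha}=\frac{\tau^2}{2\kappa}-\frac{2\kappa^3}{\eta^2},\qquad\text{where }\tau=\sqrt{1+4\kappa^2}.$$
The derivative is positive at the endpoint $\eta=\kappa$, from which $\alpha$ can be increased. A local maximizer therefore has $\eta=2\kappa^2/\tau$, and so $1/s_1=\tau/\kappa-1>1$. Since $r=\alpha/(2\kappa)$, equation (12) gives
$$\alpha z_1=r^2\big(1-\tau(\tau-2\kappa)\big)=\frac{2\kappa}{\tau+2\kappa}\,r^2 .$$
The condition $r^2\le tz_1$ now reads $\alpha\le2\kappa/\tau$. This contradicts $\alpha\ge\alpha_c\ge2\kappa$.

Hence $z\notin D_2$, both $s_i$ are below $1$, and $\Phi$ is stationary. At $\alpha_c$ the point of Part 1 lies in $D_2$, so we also get $\alpha>\alpha_c$.

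**Part 3 of the proof: the stationary point.** Put $K=(1+\kappa)/\ell>1$. We use the local coordinates $d=s_2-s_1$ and $q=s_1s_2$, and write $S=s_1+s_2=\sqrt{d^2+4q}$. Then $\alpha=(K-s_2)/S$ and $t=(K+s_1)/S$, whence
$$S(t+\alpha)=2K-d,\qquad S\sum_it_i^2s_i=K^2+q,\qquad S\sum_i\frac{t_i^2}{s_i}=1+\frac{(K-d)^2}q .$$
By the definitions of $R$ and $\Sigma$,
$$R=\frac\ell4\Big[2K(t+\alpha)-\sum_it_i^2(s_i+s_i^{-1})\Big],\qquad \frac1\Sigma=\frac{\ell(K+1)^2}{4S}.$$
It follows that
$$\Phi=\frac{\ell\, T}{4S},\qquad T=4K^2+2K-2Kd-q-\frac{(K-d)^2}q .$$

With $u=(K-d)/q>0$, the partial derivatives are $T_d=2(u-K)$ and $T_q=u^2-1$. Stationarity means $T_d=Td/S^2$ and $T_q=2T/S^2$, that is,
$$4(u-K)=d(u^2-1),\qquad 2T=(d^2+4q)(u^2-1).\tag{24}$$
We must have $u>1$, since otherwise $4(K-u)=d(1-u^2)\le2(1-u)$, which is false.

By (24), $T=2d(u-K)+2q(u^2-1)$. We compare this with the definition of $T$, substitute $q=(K-d)/u$, and use (24) once more:
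$$4K^2+2K=2du+q(3u^2-1)=3Ku-\frac Ku-\frac{d(u^2-1)}u=3K\Big(u+\frac1u\Big)-4 .$$
Thus $u+1/u=(10+6\kappa^2)/(3-3\kappa^2)$. The root above $1$ is $u=(1+\omega)/(1-\omega)$. Using $4\omega^2=1+3\kappa^2$, we find in turn
$$d=\frac{2(\omega-\kappa)(1-\omega)}{\ell\omega},\qquad 2K-d=\frac{2(\omega^2+\kappa)}{\ell\omega},\qquad q=\frac{2(1-\omega)^2(1+3\kappa-2\omega)}{3\ell^2\omega}.$$
Since $(\omega-\kappa)^2+\frac23\omega(1+3\kappa-2\omega)=\nu^2$, this gives $S=2\nu(1-\omega)/(\ell\omega)$. Consequently,
$$\alpha=\frac{2K-d}{2S}-\frac12=\alpha^\star,\qquad F(\alpha)=\frac{\ell S(u^2-1)}8=\frac\nu{1-\omega},\qquad P(\alpha)=\gamma^\star .$$

**Part 4 of the proof: conclusion.** The continuous function $P$ is positive and strictly increasing near $0$, and it vanishes on $[\bar\alpha,\infty)$. So it has a global maximizer in $(0,\bar\alpha)$. By Parts 2 and 3, this maximizer is unique, equals $\alpha^\star$, and exceeds $\alpha_c$.

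Moreover, $P$ is nondecreasing on $[0,\alpha^\star]$, since otherwise it would have a local maximizer in $(0,\alpha^\star)$. Theorem 3 now gives $W_N=B_N(P)$ on $[0,\alpha^\star]$, and $W_N(\alpha)\ge B_N(P(\alpha))>W_N(\alpha^\star)$ for all $\alpha\ne\alpha^\star$. ∎

## 6 Conclusion and discussion

On the class studied in [1], we have determined the best fixed step length of boosted DCA and its exact worst case for every $N$. The worst case is attained in dimension at most two. Theorems 2–4 give exact rates for unequal curvature parameters and for nonsmooth $f_2$.

These statements concern a given decomposition, and hence a given convex subproblem. Rotaru, Patrinos and Glineur [12] instead improve DCA by subtracting a common quadratic from both components. In the setting of Theorem 1, subtracting $\frac\mu2\|\cdot\|^2$ gives DCA the coefficient $1/(1-\kappa)$. This is at least $\gamma^\star$, but it requires solving a different subproblem, which need not be strongly convex. The two ideas can also be combined. If $\mu_1<\mu_2$ and $L_1\le L_2<\infty$, every shift that keeps $\mu_1\ge0$ preserves the hypotheses of Theorem 3. Boosting then strictly improves on DCA for each such shift, including the best one.

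We leave the following questions open.

1. What is $W_N(\alpha)$ for all $\alpha>\alpha^\star$? We show that such steps are worse than $\alpha^\star$, but Lemma 6 gives the exact value only when $E\ge0$. For gradient descent, very long steps require inequalities between non-consecutive iterates [11], and we expect the same here.
2. What is the optimal step length when $L_2<\infty$ and either $\mu_1>\mu_2$ or $L_1>L_2$? Theorem 2 and Lemma 6 cover only part of the range in these cases.
3. Can step lengths that vary with $k$, or a line search, beat $\gamma^\star$?

## References

[1] H. Abbaszadehpeivasti, E. de Klerk, A. Taylor. On the convergence rate of the boosted Difference-of-Convex Algorithm (DCA). arXiv:2510.16569, 2025.

[2] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *J. Optim. Theory Appl.* 202, 2024.

[3] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions. *Optim. Lett.* 16, 2022.

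[4] N. T. An. Secant acceleration of DC iterations. arXiv:2612.00895, 2026.

[5] F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong. Accelerating the DC algorithm for smooth functions. *Math. Program.* 169, 2018.

[6] F. J. Aragón Artacho, P. T. Vuong. The boosted difference of convex functions algorithm for nonsmooth functions. *SIAM J. Optim.* 30, 2020.

[7] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *Proc. ICML*, 2020.

[8] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

[9] M. Fukushima, H. Mine. A generalized proximal point algorithm for certain non-convex minimization problems. *Int. J. Systems Sci.* 12, 1981.

[10] T. Pham Dinh, H. A. Le Thi. Convex analysis approach to D.C. programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22, 1997.

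[11] T. Rotaru, F. Glineur, P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506, 2024.

[12] T. Rotaru, P. Patrinos, F. Glineur. Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent. *Proc. AISTATS*, PMLR 258:4114–4122, 2025.

[13] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
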